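# Geographical versus scenario decomposition in loosely coupled nonconvex stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multistage stochastic programs on finite scenario trees in which $I$ locations with bounded costs and outputs are linked by $K$ constraints per node. Suppose that shortages in these constraints have a finite price $\gamma$, and that each nonconvex location can be brought to rest in $L$ stages and can rejoin any policy in $L$ stages on average. We prove that the bound from scenario decomposition exceeds the bound from geographical decomposition by at most $O((1+\gamma K)KL\log^5 I)$ per stage, for every horizon and every tree. The estimate is sharp up to the logarithmic factor. It remains valid for nonlinear nonanticipativity multipliers that are separable over locations and nodes. In the opposite direction, the difference can be of order $I$ per stage.

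**Key words:** Stochastic programming, Lagrangian relaxation, mixed-integer, duality gap, decomposition, discrepancy

**MSC:** 90C15, 90C11

## 1 Introduction

Many stochastic dynamic models describe components, called *locations*, that operate separately but must jointly meet a few requirements in each period. Let the uncertainty be given by a finite scenario tree with $T$ stages. A node $n$ has probability $\pi_n>0$ and predecessor $a(n)$. A scenario $s$ is a path from the root to a leaf and has probability $p_s$. We study the problem

$$\min\ \sum_n \pi_n\Big[\sum_{i=1}^I f_n^i(x_n^i)+\gamma\,\mathbf 1^\top z_n\Big] \tag{1}$$

subject to, for all $n$ and $i$,

$$x_n^i\in X_n^i,\qquad A^i_{n,n}x_n^i+A^i_{n,a(n)}x^i_{a(n)}\ge c_n^i, \tag{2}$$

$$\sum_{i=1}^I B_n^ix_n^i+z_n\ge d_n,\qquad z_n\in\mathbb R^K_+. \tag{3}$$

The predecessor term is absent at the root. The sets $X_n^i$ are compact and the functions $f_n^i$ are lower semicontinuous. Neither need be convex. We scale costs and outputs so that

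$$0\le f_n^i(x)\le1,\qquad \|B_n^ix\|_\infty\le1\qquad (x\in X_n^i).$$

The vector $z_n$ is the shortage and $\gamma\in(0,\infty]$ is its price. The case $\gamma=\infty$ means $z_n=0$. A family $(x_n^i)_n$ satisfying (2) is a *policy* of location $i$. We assume that every location has one, and denote the optimal value by $V$.

Three Lagrangian lower bounds on $V$ are in common use. Relaxing the dynamics gives the nodal bound $D^d$. Relaxing nonanticipativity gives the scenario bound $D^{na}$ (see [8]). Relaxing the coupling constraints (3) gives the geographical bound $D^c$ (see [15]). Dentcheva and Römisch [10] proved $D^d\le D^{na}$ under a constraint qualification. They also characterized the order of $D^{na}$ and $D^c$ through two sensitivity measures. These measures are essentially the two duality gaps themselves, so the characterization does not tell us in advance which decomposition to choose.

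The known estimates of the individual gaps give only part of an answer. Bounds of Shapley–Folkman type [2, 4] grow with the total number of relaxed constraints, and hence with the size of the tree. Independent randomization, as in [5], gives $V-D^c\le\gamma KT\sqrt I$. The scenario gap need not vanish as the number of scenarios grows [16], although it is small for certain random two-stage packing problems [11].

The closest comparisons concern weakly coupled dynamic programs. Brown and Zhang [7] bound the difference between the Lagrangian bound and the separable approximate linear programming bound independently of the number of components, under conditions on the linking constraints. Ye, Zhu and Zhou [19] show that information relaxation [6] with separable penalties improves on the Lagrangian bound. They also give conditions under which dualizing the coupling inside the scenario subproblems has a vanishing relative effect. Unrestricted nonlinear multipliers close the scenario gap altogether [6, 20].

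Our main result, Theorem 5.3, assumes that $\gamma$ is finite and that each location is convex or *$L$-restartable*. The latter property holds, for example, for generating units with minimum up and down times. The theorem states that

$$D^{na}\le D^c+C\,(1+\gamma K)\,KL\,T\,(\log I)^5 . \tag{4}$$

Here and below, $C$ denotes an absolute constant. Under the same assumptions, $D^c-D^{na}$ can be of order $TI$. Thus choosing geographical decomposition loses at most a polylogarithmic amount per stage, while choosing scenario decomposition can lose a fixed fraction of the total cost. The geographical gap itself can be of order $T\sqrt I$, and (4) shows that scenario decomposition then recovers almost none of it.

Section 2 describes the relaxations. Section 3 derives from classical discrepancy theory a comparison that needs neither assumption but deteriorates with the horizon. Section 4 contains the rounding theorem that removes this dependence, and Section 5 proves (4). Section 6 shows that (4) is sharp up to the logarithmic factor.

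## 2 Lagrangian relaxations and their primal descriptions

### 2.1 Geographical decomposition

Attaching multipliers to (3) gives

$$D^c=\sup_{0\le\lambda_n\le\gamma\mathbf 1}\Big\{\sum_n\pi_n\lambda_n^\top d_n+\sum_i\min_{x^i\text{ policy}}\sum_n\pi_n\big(f_n^i(x_n^i)-\lambda_n^\top B_n^ix_n^i\big)\Big\}.$$

A *mixture* is a random policy with finitely many values. In Sections 2–5, $\mathbb E$ refers only to such auxiliary randomization, and averages over the tree are written as sums. The following lemma is a version of [10, Proposition 5.1].

**Lemma 2.1** *With the convention $\infty\cdot0=0$,*

$$D^c=\min\ \sum_n\pi_n\Big[\sum_i\mathbb Ef_n^i(\tilde x_n^i)+\gamma\,\mathbf 1^\top\Big(d_n-\sum_i\mathbb EB_n^i\tilde x_n^i\Big)^+\Big], \tag{5}$$

*where the minimum is over mixtures $\tilde x^1,\dots,\tilde x^I$.*

**Proof:** For each $i$, the vectors $(v_n,B_n^ix_n)_n$ with $x$ a policy and $f_n^i(x_n)\le v_n\le1$ form a compact set. The Lagrangian is affine in these vectors and in $\lambda$. Replace the sets by their compact convex hulls and apply the minimax theorem. □

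### 2.2 Scenario and nodal decomposition

We allow more general multipliers than usual. For $n\in s$, let $\mu^i_{s,n}:X_n^i\to\mathbb R$ be bounded functions and let $\nu_{s,n}\in\mathbb R^K$, subject to

$$\sum_{s\ni n}p_s\,\mu^i_{s,n}\equiv0,\qquad \sum_{s\ni n}p_s\,\nu_{s,n}=0. \tag{6}$$

Define

$$D^{sep}=\sup_{\mu,\nu}\ \sum_sp_s\,\inf\ \sum_{n\in s}\Big[\sum_i(f_n^i+\mu^i_{s,n})(x_n^i)+(\gamma\mathbf 1+\nu_{s,n})^\top z_n\Big].$$

The infimum is over *trajectories* of $s$, that is, decisions at the nodes of $s$ satisfying (2) and (3) there. The scenario bound $D^{na}$ is obtained by restricting the functions $\mu^i_{s,n}$ to be linear. Clearly $D^{na}\le D^{sep}\le V$.

The nodal bound $D^d$ is the dual value obtained by attaching nonnegative multipliers to the inequalities in (2) and retaining all other constraints.

**Lemma 2.2** *For every scenario $s$, let a random trajectory with finitely many values be given, and let $F_s$ be its expected cost. Suppose that, for all $n$ and $i$, the distribution of $x_n^i$ and the mean of $z_n$ are the same for all $s\ni n$. Then $D^{sep}\le\sum_sp_sF_s$. If only the means agree, then $D^{na}\le\sum_sp_sF_s$.*

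**Proof:** Bound each infimum by the expectation at the given trajectory. The multiplier terms cancel by (6). □

The *joint* distribution of the locations in Lemma 2.2 may depend on the entire scenario. All our upper bounds use this freedom.

The next lemma is the value-function argument of [6, 19].

**Lemma 2.3** $D^c\le D^{sep}$.

**Proof:** Fix $\lambda$ and a location, and omit the index $i$. Put $g_n(x)=f_n(x)-\lambda_n^\top B_nx$. Define recursively

$$Q_n=\sum_{a(n')=n}\frac{\pi_{n'}}{\pi_n}W_{n'},\qquad W_n(x)=\inf_{x'\in X_n}\{g_n(x')+Q_n(x')+M\chi_n(x,x')\},$$

where $\chi_n$ equals one if the inequality in (2) is violated and zero otherwise. For large $M$, the root value $W_1$ is the minimum of $\sum_n\pi_ng_n$ over policies.

Set $\mu_{s,n}=Q_n-W_{n'}$, where $n'$ follows $n$ in $s$, and $\mu_{s,n}=0$ at leaves. Take $\nu=0$. Then (6) holds, and telescoping gives $\sum_{n\in s}(g_n+\mu_{s,n})(x_n)\ge W_1$ along every trajectory. Sum over the locations, use $\gamma\mathbf 1^\top z_n\ge\lambda_n^\top(d_n-\sum_iB_n^ix_n^i)$, and average over $s$. □

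## 3 Geographical versus scenario and nodal decomposition on a fixed horizon

Spencer [17] proved that any finite family of vectors in $[-1,1]^m$ has a signed sum of maximum norm at most $C_0\sqrt m$, with $C_0$ absolute. The halving argument of [14] converts this into a coupling.

**Lemma 3.1** *Let $Y_1,\dots,Y_I$ have given distributions on finite sets, and let $y_i(Y_i)\in[-1,1]^m$. There is a joint distribution with these marginals under which, with probability one,*

$$\Big\|\sum_i\big(y_i(Y_i)-\mathbb Ey_i(Y_i)\big)\Big\|_\infty\le2C_0\sqrt m.$$

**Proof:** First let every $Y_i$ be uniform on a list of length $2^k$. Pair the entries within each list and apply Spencer's theorem to all the half-differences. Multiply the resulting signs by one fair random sign, and retain one entry of each pair accordingly.

Each entry survives with probability $1/2$. The sum of the list averages moves by at most $2^{1-k}C_0\sqrt m$. Repeating this $k$ times proves the claim for dyadic probabilities. The general case follows by passing to a limit of joint distributions. □

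Let $D^c(\delta)$ be the geographical bound with every $d_n$ replaced by $d_n+\delta\mathbf 1$.

**Theorem 3.2** *For every $\gamma\in(0,\infty]$,*

$$D^{sep}\le D^c\big(2C_0\sqrt{KT}\big)\qquad\text{and}\qquad D^d\le D^c\big(2C_0\sqrt K\big).$$

**Proof:** Let $\delta=2C_0\sqrt{KT}$. We may assume $D^c(\delta)<\infty$. Take optimal mixtures for $D^c(\delta)$ and put $z_n=(d_n+\delta\mathbf 1-\sum_i\mathbb EB_n^i\tilde x_n^i)^+$. For each scenario, couple the mixtures by applying Lemma 3.1 to their $KT$ outputs along that scenario. The result satisfies (3), so Lemma 2.2 gives the first inequality.

For the second, take $\delta=2C_0\sqrt K$ and couple the decisions at each node separately. Their means satisfy the linear inequalities in (2). Hence the expected nodal Lagrangian is at most $D^c(\delta)$ for all nonnegative multipliers. □

For finite $\gamma$, this gives $D^{sep}-D^c\le C\gamma K\sqrt{KT}\cdot T$. Once $KT$ exceeds $I$, the estimate is no better than independent randomization. Example 6.2 shows that an additional assumption is needed for long horizons.

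## 4 Rounding with nonanticipative switching

On a long horizon we let a few locations change their policies from time to time. These changes must be compatible with Lemma 2.2. We therefore determine the opportunities to change from the past alone, and use the future only to correlate the choices.

Let $q\ge4$ and $I,m\le2^q$, and call the elements of $\Lambda=\{-1,1\}^q$ *labels*. For finitely many *blocks* $b=1,2,\dots$, we are given vectors

$$y_{i,w}(b)\in[-1,1]^m\qquad(i\le I,\ w\in\Lambda).$$

Let $\bar y_i(b)$ be their average over $w$.

**Theorem 4.1** *There is a rule that determines sets $S_i(b)\subseteq\Lambda$ from the data of blocks $1,\dots,b$, and there are random labels $w_i(b)$, with the following properties.*

*(a) Each $w_i(b)$ is uniformly distributed on $\Lambda$.*

*(b) If $w_i(b)\notin S_i(b)$, then $w_i(b+1)=w_i(b)$. If $w_i(b)\in S_i(b)$, then $w_i(b+1)\in S_i(b)$.*

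*(c) For every $b$, $\ \sum_{b'\le b}\sum_i2^{-q}|S_i(b')|\le Cmq^5b$.*

*(d) For every $b$, each coordinate of $\sum_i\big(y_{i,w_i(b)}(b)-\bar y_i(b)\big)$ has expected absolute value at most $C\sqrt m\,q^{5/2}$.*

The proof combines several known devices. Cutting a sequence online so that its pieces can be balanced occurs in necklace splitting [1]. We count cuts by the determinant argument for online ridge leverage scores [9]. We choose signs by a randomized nearest-plane method [3, 13], applied to vectors augmented as in [12].

Put

$$\tau=2^{-10}q^{-3},\qquad \rho^2=m/\tau,\qquad \eta=1/(4q).$$

Divide the blocks into windows of $2^q$ blocks, completing the last window with zero data. At the end of each window we shall have $S_i(b)=\Lambda$. This adds at most $b$ to the sum in (c) and lets us treat the windows separately. From now on we work in one window, whose data have dimension $m2^q\le2^{2q}$.

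### 4.1 The cuts

For each $i$, regard $\Lambda$ as the leaves of a binary tree. By a *vertex* we mean an internal vertex of one of these $I$ trees, so depths range from $0$ to $q-1$. Let $\bar y_v(b)$ be the average of the data over the leaves below $v$. If $v+$ and $v-$ are the children of $v$, put

$$h_v(b)=\tfrac12\big(\bar y_{v+}(b)-\bar y_{v-}(b)\big)\in[-1,1]^m.$$

Thus $\bar y_{v\pm}=\bar y_v\pm h_v$.

For every vertex we partition the window into intervals, called *pieces*. The vector $h_\kappa$ of a piece $\kappa$ of $v$ equals $h_v$ on the blocks of $\kappa$ and is zero elsewhere. The blocks are processed in order, and during each block every vertex has one open piece, which extends through that block.

For each depth $\ell$ we maintain a matrix $G_\ell$, initially $\rho^2\mathrm{Id}$. To *cut* $v$ means to close, in a fixed order, the open pieces of $v$ and its descendants. Closing a piece $\kappa$ of depth $\ell$ adds $2^{-\ell}h_\kappa h_\kappa^\top$ to $G_\ell$. New pieces open with the next block. The *weight* of a cut at depth $d$ is $2^{-d}$.

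After the last block we cut all roots. After every other block, we repeatedly cut the first vertex $v$, in a fixed order, whose piece $\kappa$ is still open and satisfies one of the following conditions, where $d$ is the depth of $v$:

1. $h_\kappa^\top G_d^{-1}h_\kappa>\tau$.
2. The cuts of proper descendants of $v$ made since $\kappa$ opened have total weight at least $q2^{-d}$.

We stop when no such vertex remains. Let $S_i(b)$ consist of the leaves of tree $i$ below a vertex cut after block $b$. This set depends only on blocks up to $b$.

The pieces are nested. We say that a piece of $v$ *contains* those pieces of $v$ and its descendants whose intervals lie in its own. Write $j\prec\kappa$ if the pieces $j$ and $\kappa$ have the same depth $\ell$ and $j$ was closed first. Put

$$G_\kappa=\rho^2\mathrm{Id}+2^{-\ell}\sum_{j\prec\kappa}h_jh_j^\top .$$

**Lemma 4.2**

*(i) Every piece satisfies $h_\kappa^\top G_\kappa^{-1}h_\kappa\le2\tau$.*

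*(ii) A piece of depth $d$ contains at most $(q+1)2^{\ell-d}$ pieces of depth $\ell\ge d$.*

*(iii) For $b<2^q$, the cuts made after the first $b$ blocks have total weight at most $6mq^2b/\tau$.*

**Proof:** (i) Let $\kappa$ have depth $\ell$ and last block $b$. Write $h_\kappa=h'+h''$, where $h''$ is the part in block $b$. Let $G$ be the value of $G_\ell$ at the start of block $b$. Either $h'=0$ or the piece remained open after block $b-1$, so $h'^\top G^{-1}h'\le\tau$. The matrix $G$ acts as $\rho^2\mathrm{Id}$ on the coordinates of block $b$. Therefore

$$h_\kappa^\top G^{-1}h_\kappa\le\tau+m/\rho^2=2\tau .$$

The claim follows from $G_\kappa\succeq G$.

(ii) There are $2^{\ell-d}$ descendants at depth $\ell$, and each starts with one piece. Further pieces arise only from cuts of proper descendants made before the last block of the given piece. A cut at depth $e\le\ell$ creates at most $2^{\ell-e}$ of them. By condition 2, these cuts have total weight less than $q2^{-d}$.

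(iii) After $b$ blocks, $G_\ell-\rho^2\mathrm{Id}$ has rank at most $mb$ and trace at most $Imb$. The inequality of arithmetic and geometric means gives

$$\log\det(G_\ell/\rho^2)\le mb\log(1+I/\rho^2)\le mbq.$$

A cut at depth $\ell$ under condition 1 increases the left side by at least $\log(1+2^{-\ell}\tau)\ge2^{-\ell}\tau/2$. Such cuts therefore have total weight at most $2mbq/\tau$ at each depth.

Let $\omega_d$ be the weight of all cuts at depths at least $d$. Each deeper cut is counted in condition 2 for only one piece of depth $d$. Hence the cuts at depth $d$ under condition 2 have weight at most $\omega_{d+1}/q$, and

$$\omega_d\le2mbq/\tau+(1+1/q)\,\omega_{d+1},\qquad\omega_q=0.$$

Since $(1+1/q)^q<3$, we obtain $\omega_0\le6mq^2b/\tau$. □

### 4.2 The signs

**Lemma 4.3** *For any vectors $h_1,\dots,h_N$, one can draw signs $\varepsilon_N,\dots,\varepsilon_1$ successively so that $\varepsilon$ and $-\varepsilon$ have the same distribution and each sign has conditional mean in $[-\eta,\eta]$. If, in addition,*

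$$h_k^\top\Big(\rho^2\mathrm{Id}+\sum_{j<k}h_jh_j^\top\Big)^{-1}h_k\le8\tau\qquad\text{for all }k, \tag{7}$$

*then there is an event $\mathcal E$ of probability at least $1-2Ne^{-4q}$ such that each coordinate of $\mathbf 1_{\mathcal E}\sum_k\varepsilon_kh_k$ has expected absolute value at most $2\rho$.*

**Proof:** Let $g_k=(e_k,h_k/\rho)$, where $e_k$ is the $k$-th unit vector of $\mathbb R^N$. Let $g_k^*$ be the unnormalized Gram–Schmidt vectors. For $j\le N$, their $j$-th coordinates satisfy $g_j^*(j)=1$ and $g_k^*(j)=0$ for $k<j$.

For $j=N,\dots,1$, put

$$u_j=\sum_{k>j}\xi_k\,g_k^*(j),$$

and let $\hat u_j$ be the point of $[-\eta,\eta]$ nearest to $u_j$. Draw $\varepsilon_j$ with conditional mean $\hat u_j$, and set $\xi_j=\varepsilon_j-\hat u_j$. This procedure is invariant under reversal of all signs. The $\xi_j$ are martingale differences, each with conditional range of length two and variance at most one.

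Now assume (7). The ridge regression identity gives

$$\|g_k^*\|^2=1+\min_\alpha\Big\{\|\alpha\|^2+\rho^{-2}\Big\|h_k-\sum_{j<k}\alpha_jh_j\Big\|^2\Big\}=1+h_k^\top\Big(\rho^2\mathrm{Id}+\sum_{j<k}h_jh_j^\top\Big)^{-1}h_k\le1+8\tau .$$

By Bessel's inequality, $\sum_kg_k^*(r)^2\le1+8\tau$ for every coordinate $r$. In particular, $\sum_{k>j}g_k^*(j)^2\le8\tau$. The Azuma–Hoeffding inequality yields

$$\mathbb P(|u_j|>\eta)\le2\exp\big(-\eta^2/(16\tau)\big)=2e^{-4q}.$$

Let $\mathcal E$ be the event that $|u_j|\le\eta$ for all $j$. On this event, the $j$-th coordinate of $\sum_k\xi_kg_k^*$ is $\xi_j+u_j=\varepsilon_j$ for every $j\le N$. This vector lies in the span of the $g_k$, so it equals $\sum_k\varepsilon_kg_k$. Every coordinate of $\sum_k\xi_kg_k^*$ has second moment at most $1+8\tau$, which proves the claim. □

We now choose signs depth by depth. All pieces of depth $0$ are *active*. Given the active pieces of depth $d$, order them by $\prec$ and draw their signs by Lemma 4.3. A piece of depth $d+1$ is active if the piece of depth $d$ containing it is active and has the sign pointing to its vertex.

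Lemma 4.2 concerns all pieces with weight $2^{-\ell}$, whereas (7) is needed for the active pieces alone. The next lemma supplies this step.

**Lemma 4.4** *For every piece $\kappa$, with probability at least $1-2^{-4q}$,*

$$\rho^2\mathrm{Id}+\sum_{j\prec\kappa,\ j\text{ active}}h_jh_j^\top\ \succeq\ \tfrac14G_\kappa . \tag{8}$$

**Proof:** We use the following consequence of Lieb's concavity theorem [18, Corollary 3.3]. For a fixed symmetric matrix $H$ and a random symmetric matrix $Z$,

$$\mathbb E\operatorname{tr}\exp(H+Z)\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z). \tag{9}$$

Let $\kappa$ have depth $\ell$. Put $\theta=24q$ and $P=\rho^2G_\kappa^{-1}$. For $j\prec\kappa$, put $Z_j=G_\kappa^{-1/2}h_jh_j^\top G_\kappa^{-1/2}$. Since $G_\kappa\succeq G_j$, Lemma 4.2(i) gives $\|Z_j\|\le2\tau$. For $d\le\ell$, let

$$Y_d=2^{d-\ell}\sum\{Z_j:\ j\prec\kappa,\ j\text{ is contained in an active piece of depth }d\}.$$

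Then $P+Y_0=\mathrm{Id}$, and (8) says that $P+Y_\ell\succeq\frac14\mathrm{Id}$.

Fix $d<\ell$ and $0<\beta\le\theta$, and condition on the signs at depths less than $d$. For an active piece $\iota$ of a vertex $v$ of depth $d$, let $M_\iota^\pm$ be $\beta2^{d+1-\ell}$ times the sum of the $Z_j$ for which $j\prec\kappa$ is contained in $\iota$ and belongs to the subtree of $v\pm$. Then

$$\beta Y_{d+1}=\sum_\iota M_\iota^{\varepsilon_\iota},\qquad \beta Y_d=\sum_\iota\tfrac12(M_\iota^++M_\iota^-).$$

Lemma 4.2(ii) gives $\|M_\iota^\pm\|\le4\theta(q+1)\tau\le\eta$.

Given the signs drawn earlier, each value of $\varepsilon_\iota$ has probability at least $(1-\eta)/2$. We have $\log x\le x-1$ for $x>0$, and $e^{-x}\le1-(1-\eta/2)x$ on $[0,\eta]$. Conditionally on those earlier signs, it follows that

$$\log\mathbb E\exp(-M_\iota^{\varepsilon_\iota})\preceq-(1-\eta/2)\,\mathbb EM_\iota^{\varepsilon_\iota}\preceq-(1-2\eta)\,\tfrac12(M_\iota^++M_\iota^-).$$

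Apply (9) to the signs of depth $d$, starting with the one drawn last. By monotonicity of the trace exponential,

$$\mathbb E\operatorname{tr}\exp(-\theta P-\beta Y_{d+1})\le\mathbb E\operatorname{tr}\exp\big(-\theta P-(1-2\eta)\beta Y_d\big).$$

Iterating over $d$ and using $(1-2\eta)^\ell\ge1/2$, we obtain

$$\mathbb E\operatorname{tr}\exp\big(-\theta(P+Y_\ell)\big)\le2^{2q}e^{-\theta/2}.$$

If (8) fails, this trace exceeds $e^{-\theta/4}$. By Markov's inequality, the probability of failure is at most $2^{2q}e^{-6q}\le2^{-4q}$. □

### 4.3 The labels

**Proof of Theorem 4.1:** For each $i$ and $b$, exactly one active piece of tree $i$ at each depth covers block $b$. The signs of these pieces define $w_i(b)$. Given the signs at smaller depths, each of them is fair by the symmetry in Lemma 4.3. This proves (a).

If no vertex on the path to $w_i(b)$ is cut after block $b$, its pieces persist and the label does not change. Otherwise, the pieces above the highest cut vertex on the path persist, and the new label lies below that vertex. This proves (b). Property (c) follows from Lemma 4.2(iii).

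By telescoping, the vector in (d) is the part in block $b$ of

$$\sum_{\kappa\text{ active}}\varepsilon_\kappa h_\kappa .$$

There are at most $2^{3q}$ pieces. By Lemmas 4.2(i) and 4.4, condition (7) holds at all depths outside an event of probability $2^{-q}$. Whether it holds at a given depth is determined by the signs at smaller depths, so we may apply Lemma 4.3 conditionally. Its exceptional events have total probability at most $2\cdot2^{3q}e^{-4q}\le2^{-q}$.

Every coordinate of the vector in (d) is always bounded by $2I$. Its expected absolute value is therefore at most

$$2q\rho+2I\cdot2^{1-q}\le64\sqrt m\,q^{5/2}+4. \qquad\square$$

## 5 Geographical versus scenario decomposition on arbitrary horizons

We call a location *convex* if all its sets $X_n^i$ and functions $f_n^i$ are convex. For the other locations we need a way to pass from one policy to another.

**Definition 5.1** *Let $L\ge1$ be an integer. A location is $L$-restartable if it has a policy $\hat x$, called rest, such that the following hold for every policy $x$ and every stage $t\ge L$.*

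*(R1) Some policy agrees with $x$ through stage $t$ and with $\hat x$ from stage $t+L$ on.*

*(R2) Some mixture agrees with $\hat x$ through stage $t$ and, along each scenario, differs from $x$ at no more than $L$ later stages in expectation.*

No restriction is placed on the number of states or on the dimension of the decisions.

**Example 5.2** Consider a generating unit with minimum up and down times $U$. Its decision records its status, the age of that status truncated at $U$, and its output. The output is zero when the unit is off and lies in a node-dependent interval when it is on. Let rest mean switching off as soon as possible and staying off. Then (R1) holds with $2U$ stages.

To join a policy $x$ from rest, toss a fair coin.

- On heads, wait for up to $U$ stages. As soon as $x$ is off, copy its status and output from then on.
- On tails, run for $U$ stages. If $x$ was on throughout, copy it from then on. Otherwise, return to rest.

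Along each scenario exactly one of the two choices succeeds. An attempt causes at most $2U$ stages of disagreement. Repeating until success shows that the unit is $4U$-restartable.

**Theorem 5.3** *Let $I\ge2$ and $\gamma<\infty$, and let every location be convex or $L$-restartable. Then, for every horizon and every finite scenario tree,*

$$\max\{D^{na},D^c\}\le D^{sep}\le D^c+C\,(1+\gamma K)\,KL\,T\,(\log I)^5 .$$

**Proof:** The first inequality was proved in Section 2. For the second, take optimal mixtures $\tilde x^i$ in (5) and put $\bar b_n=\sum_i\mathbb EB_n^i\tilde x_n^i$. For a convex location we may replace the mixture by its mean. Such a location follows this single policy throughout.

Let $q=\max\{4,\lceil\log_2I\rceil\}$ and $m=KL$. Drawing the policies independently gives $V\le D^c+\gamma KT\sqrt I$, because each aggregate output has variance at most $I$. This proves the claim if $m>2^q$. We assume $m\le2^q$ and construct trajectories for Lemma 2.2.

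*Labels.* For each $i$, draw independent copies $x^{i,w}$, $w\in\Lambda$, of $\tilde x^i$, independently across locations. The same sample is used for all scenarios.

Fix a scenario $s$. Let block $b$ consist of the stages $(b-1)L+1,\dots,bL$. Let $y_{i,w}(b)$ list the outputs of $x^{i,w}$ at the corresponding nodes of $s$, with zeros beyond stage $T$. Apply Theorem 4.1 conditionally on the sample. For $bL\le T$, the set $S_i(b)$ depends on $s$ only through its node at stage $bL$.

*Trajectories.* Fix the choices in (R1) and (R2) once and for all. A nonconvex location $i$ starts with the policy $x^{i,w_i(1)}$. It *restarts at $b$* if $bL<T$ and $w_i(b)\in S_i(b)$.

At a restart, it applies (R1) to its current policy with $t=bL$ and follows the result through block $b+1$. If further stages remain, its current policy then becomes a fresh draw from the mixture in (R2), for the target $x^{i,w_i(b+1)}$ and $t=(b+1)L$. A restart at $b+1$ is applied to this new policy. Successive policies agree at the node where the change is made, so (2) holds along $s$.

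*Nonanticipativity.* Let $n$ lie in block $b\ge2$, and put $w=w_i(b-1)$. By property (b), the last restart before $b-1$ occurred at the largest $b'<b-1$ with $w\in S_i(b')$, and its target was $x^{i,w}$. If there is no such $b'$, the location has followed $x^{i,w}$ from the beginning. It restarts at $b-1$ exactly when $w\in S_i(b-1)$.

Given the sample, the decision $x_n^i$ is thus determined by $n$, $w$, the sets $S_i(1),\dots,S_i(b-1)$, and at most one independent draw from (R2). These sets are the same for all $s\ni n$, and $w$ is uniform by (a). Hence the distribution of $x_n^i$ is the same for all $s\ni n$. In the first block this follows directly from (a).

Call a location *off course* at $n$ if $n$ lies in a block immediately following a restart, or if it lies in another block $b$ and $x_n^i\ne x_n^{i,w_i(b)}$. By the same argument, the expected number $\varphi_n$ of locations off course at $n$ does not depend on $s\ni n$.

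Each restart causes at most $2L$ off-course stages in expectation. By (a) and (c), the expected number of restarts is at most $Cmq^5T/L$. Therefore

$$\sum_{n\in s}\varphi_n\le CKLq^5T\qquad\text{for every }s. \tag{10}$$

*Shortages.* Three errors separate $\sum_iB_n^ix_n^i$ from $\bar b_n$. In each coordinate, the sampling error has variance at most $I2^{-q}\le1$. The rounding error has expected absolute value at most $\delta=C\sqrt{KL}\,q^{5/2}$ by (d). The off-course locations contribute at most $2\varphi_n$ in expectation. Consequently,

$$\mathbb E\Big(d_n-\sum_iB_n^ix_n^i\Big)^+\le\bar z_n:=(d_n-\bar b_n)^++(1+\delta+2\varphi_n)\mathbf 1 .$$

Let $z_n$ be the realized shortage plus the nonnegative constant vector that makes its mean equal to $\bar z_n$. Then (3) holds, and the mean of $z_n$ is the same for all $s\ni n$.

*Costs.* By (a) and $0\le f_n^i\le1$, the expected cost of the locations at $n$ is at most $\sum_i\mathbb Ef_n^i(\tilde x_n^i)+\varphi_n$. Lemmas 2.1 and 2.2 now give

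$$D^{sep}\le D^c+\sum_sp_s\sum_{n\in s}\big[(1+2\gamma K)\varphi_n+\gamma K(1+\delta)\big].$$

Together with (10), this proves the theorem. □

The theorem also identifies the best bound available from separable nonlinear multipliers: up to the stated error, it is the geographical bound.

## 6 Sharpness of the comparison

Let $K$ be even. Consider a location with two *phases* $+1,-1$ and with *idle* states $1,\dots,L$, where idle state $1$ is distinct from phase $+1$. The initial state is free. From a phase, the location may stay there or move to idle state $1$. From idle state $j<L$, it moves to $j+1$. From idle state $L$, it may stay there or enter either phase. Encoding the states by unit vectors puts these rules in the form (2).

This location is $L$-restartable, with rest in idle state $L$. For (R2), it waits until the target is in a phase or in idle state $L$.

An idle location has cost $1$ and output $-1$ in every constraint. In phase $\phi$, location $i$ has cost $0$ and outputs $\phi\alpha^i_{t,k}$ and $-\phi\alpha^i_{t,k}$ in the $k$-th pair of constraints, where $\alpha^i_{t,k}\in\{-1,1\}$. Let $d_n=0$. Mixing the two constant phases equally shows that $D^c=0$.

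Let $u_t$ be the number of idle locations at stage $t$. Let $\sigma_{t,k}$ be the sum of $\phi^i_t\alpha^i_{t,k}$ over the other locations. Since $(u-\sigma)^++(u+\sigma)^+\ge u+|\sigma|$ for $u\ge0$, the cost at stage $t$ is at least

$$(1+\gamma K/2)\,u_t+\gamma\sum_{k\le K/2}|\sigma_{t,k}|. \tag{11}$$

**Theorem 6.1** *For every even $K$, every $L\ge1$, every $\gamma\in(0,\infty)$ and all sufficiently large $I$, there is an instance with $L$-restartable locations and $T=I^2$ such that*

$$D^{na}-D^c\ge(1+\gamma K)\,KL\,T/1000 .$$

**Proof:** Use the locations above and a single scenario, so that $D^{na}=V$. If $\sum_tu_t\ge KLT/500$, then (11) gives the required cost.

For a remaining schedule, record at each stage whether each location is in phase $+1$, in phase $-1$, or idle. An idle run between two phases lasts at least $L$ stages. The record therefore has at most $2KT/500+2I\le3KT/500$ changes. For large $I$, the number of such records is at most

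$$3^I(3IT+1)^{3KT/500}\le I^{KT/50}.$$

Choose the $\alpha^i_{t,k}$ independently and uniformly, and fix a record. At least $T/2$ stages have $u_t\le I/2$. They provide $J\ge KT/4$ independent sums $\sigma_{t,k}$, each of at least $I/2$ independent signs. Each has absolute value at most $I^{1/4}$ with probability at most $CI^{-1/4}$. For large $I$, the probability that at least half of them are this small is at most

$$2^J(CI^{-1/4})^{J/2}\le I^{-J/10}\le I^{-KT/40}.$$

By the union bound, there is a choice of $\alpha$ for which every remaining schedule costs at least $\gamma KTI^{1/4}/8$. This exceeds the required value for large $I$. □

In the next two examples we use the fact that a sum of $r$ independent fair signs has expected absolute value at least $\sqrt{r/3}$. This follows from its second and fourth moments.

**Example 6.2** *Restartability cannot be omitted.* Take $K=2$, $\gamma=1$ and one scenario, and remove the idle states. Let $T=2^I$, and let $(\alpha^i_{t,1})_i$ run through all sign vectors. Every location keeps its initial phase. Hence $D^{na}=V\ge T\sqrt{I/3}$, while $D^c=0$.

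**Example 6.3** *Both gaps can be much larger than their difference.* Keep the idle states and take $K=2$, $\gamma=L=1$. At each stage $t\ge2$, let a fresh uniform sign vector $(\alpha^i_{t,1})_i$ be revealed.

For any nonanticipative solution, $\sigma_{t,1}$ differs by at most $u_{t-1}+u_t$ from the sum formed with the phases of stage $t-1$. Taking expectations over the tree gives

$$\mathbb E|\sigma_{t,1}|\ge\mathbb E\sqrt{(I-u_{t-1})/3}-\mathbb E(u_{t-1}+u_t)\ge\sqrt{I/3}-2\,\mathbb Eu_{t-1}-\mathbb Eu_t .$$

Summing and using (11), we get $V\ge(T-1)\sqrt I/3$. On the other hand, $D^c=0$, and Theorem 5.3 gives $0\le D^{na}\le D^{sep}\le CT(\log I)^5$.

**Example 6.4** *The reverse comparison fails.* Let $T$ be even, $B_n^i=0$ and $d_n=0$. At each odd stage, every location chooses a point of $\{0,1\}^2$, which it must keep at the next stage. At that next stage a fair bit is revealed, and the location pays $1$ if the parity of its point differs from the bit. These locations are $2$-restartable, and $D^c=V=IT/4$.

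Along a given scenario, choose uniformly between the two points of the correct parity. The cost is zero, and every decision has mean $(1/2,1/2)$. Lemma 2.2 gives $D^{na}=0$.

We do not know whether a logarithmic factor is necessary in Theorem 5.3. It also remains open whether a polylogarithmic estimate per stage holds for $\gamma=\infty$ under a uniform Slater condition.
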